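\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\m}{\mathbf{m}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Zero-error partial correction over the adder AV-MAC: existence, shortest codes, and rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koepke, Schnell, St.Pierre and Beemer obtain positive rates for partial correction by extending short zero-error codes. They study such codes on the $t$-user binary adder channel whose adversary adds symbols from $\{0,\ldots,\ell\}$. We show how far zero-error codes can go on this channel. With at least two messages per user, they exist if and only if $\ell=1$ and at least one user may be discarded. In that case, as $t\to\infty$, the shortest code has length $(2+o(1))t/\log_2t$, and the best sum rate lies between $\frac12\log_2t-2\log_2\log_2t-O(1)$ and $\frac12\log_2t+O(1)$. Both quantities agree to first order with their values when there is no adversary. For two users and $\ell=1$, we find the exact maximum total number of codewords at every length $n\geq3$; it is asymptotically half the known upper bound. We also show that the supremum of one user's zero-error rate, when the other's is positive, is $1/2$.
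\end{abstract}

\begin{IEEEkeywords}
arbitrarily varying multiple-access channel, partial correction, zero-error codes, adder channel, coin weighing
\end{IEEEkeywords}

\section{Introduction}

In an arbitrarily varying multiple-access channel (AV-MAC), several senders share a receiver while an adversary selects the channel state. For two senders, symmetrizability decides whether both messages can be recovered at positive rates \cite{G90,AC99}; the zero-error version of that question is studied in \cite{Z21}. Beemer et al.\ \cite{BGKKY20} introduced a weaker goal, \textit{$\gamma$ partial correction}. Under attack, the receiver may discard messages, provided that it keeps a $\gamma$ fraction of them and that those it keeps are correct.

Koepke, Schnell, St.Pierre and Beemer \cite{KSSB24} gave necessary conditions for partial correction with $t$ users, and showed that one short zero-error code yields positive rates with vanishing error. This led them to zero-error codes for the channel $W^+_{t,\ell}$, which adds $t$ binary inputs to a state in $\{0,\ldots,\ell\}$. For $\ell=1$, their examples have two and three users, and they prove that two codebooks of length $n$ hold at most $\binom{n}{\lceil n/2\rceil}+2$ words in total. Their work leaves open for which $t$ and $\ell$ such codes exist, how short they can be, and what rates they can have.

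Here we show that no zero-error code exists for $\ell\geq2$, even if only one user is to be corrected. For $\ell=1$ the adversary can imitate any user, so at most $t-1$ users can be corrected. Our main result is that, for large $t$, correcting $t-1$ users with zero error costs nothing to first order. We construct codes of length $(2+o(1))t/\log_2t$, and long equal-rate codes with sum rate at least $\frac12\log_2t-2\log_2\log_2t-O(1)$. In both cases the leading term is optimal even without an adversary. For two users, we replace the bound above by the exact value $2\binom{n-2}{\lfloor n/2\rfloor-1}+2$ for $n\geq3$, and we find the best rate of one user when the other has positive rate.

Other related work concerns the adder channel without an adversary. There, the length $(2+o(1))t/\log_2t$ comes from the classical coin weighing problem \cite{ER63,L65,CM66}. Uniquely decodable codes attain sum rate $(\frac12-o(1))\log_2t$ \cite{CW79}, and even $\frac12\log_2t-O(1)$ \cite{HC96}. Our basic codewords are of Lindstr\"om's type \cite{L65}, analyzed through Fourier coefficients as in \cite{B09}. The noisy adder codes of \cite{CW79,EMP22} limit the total noise or the number of corrupted coordinates, whereas our adversary may alter every coordinate.

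The closest noise model is that of Li and Wang \cite{LW21}. They consider $0/1$ weighing matrices for $t$ coins, with noise of order $t^\delta$ in every weighing and $t^\kappa$ misidentified coins allowed, where $0<2\delta\leq\kappa<1$. They place the number of weighings asymptotically between $2$ and $8$ times $t/((1-2\delta)\log_2t)$. Like them, we use orthogonality to limit the number of errors and a further stage to handle sparse differences. Our noise is smaller, but only one user may remain in doubt, and we need the sharp constant. The additional ingredients are a layer-by-layer use of the sparse stage (Lemma \ref{lem:complete}) and a counting argument that allocates redundancy among the users (Lemma \ref{lem:weights}).

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:exist} settles existence. Section \ref{sec:extend} gives a block length extension scheme that preserves zero error. Section \ref{sec:codes} treats two users and then many users, and Section \ref{sec:concl} lists what remains open.

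\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$. Logarithms have base $2$, vectors are compared coordinatewise, and constants in $O(\cdot)$ are absolute. For $t\geq2$ and $\ell\geq1$, the channel $W^+_{t,\ell}$ outputs the integer sum $Y=X_1+\cdots+X_t+S$, where $X_j\in\{0,1\}$ and $S\in\{0,\ldots,\ell\}$. The all-zero state sequence means that the adversary is absent.

A \textit{code} of length $n$ consists of maps $\x_j:[M_j]\to\{0,1\}^n$ for $j\in[t]$. Its \textit{sum rate} is $\frac1n\sum_j\log M_j$. For a message tuple $\m=(m_1,\ldots,m_t)$, put
\[
\sigma(\m)=\textstyle\sum_j\x_j(m_j).
\]

\begin{defn}
\label{def:zero}
Let $u\in[t]$. A code is a \textit{zero-error code correcting $u$ users} if $M_j\geq2$ for all $j$, and there is a decoder $\phi$ with values in $\prod_j([M_j]\cup\{0\})$ such that, for every $\m$:
\begin{enumerate}
\item $\phi(\sigma(\m))=\m$;
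\item for every $\s\in\{0,\ldots,\ell\}^n$, the tuple $\phi(\sigma(\m)+\s)$ has at least $u$ nonzero entries, all of which agree with $\m$.
\end{enumerate}
\end{defn}

With $u=\lceil\gamma t\rceil$, these two conditions say that the probability of $\gamma$ partial correction error in \cite{KSSB24} is zero. An entry $0$ marks a discarded user. If two tuples can produce the same output, then on that output the decoder must discard every user in which they differ.

We use the standard fact \cite{CT} that an integer-valued random variable of variance at most $v$ has entropy at most
\[
\eta(v):=\tfrac12\log\big(2\pi e(v+\tfrac1{12})\big).
\]
It gives the classical converse for the adder channel \cite{ER63,CW79}. Condition 1) makes $\sigma$ injective, and for uniform $\m$ each coordinate of $\sigma(\m)$ has variance at most $t/4$. Hence
\begin{equation}
\label{eq:converse}
\textstyle\sum_j\log M_j\leq n\,\eta(t/4)=n\big(\tfrac12\log t+O(1)\big).
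\end{equation}

\section{Necessary and Sufficient Conditions for Zero Error}
\label{sec:exist}

We first put the criterion of \cite[Lemma V.4]{KSSB24} in pairwise form for $\ell=1$ and $u=t-1$. The necessity of the two conditions below appears in \cite[Theorem V.6 and Lemma V.13]{KSSB24}.

\begin{defn}
Tuples $\m,\m'$ are \textit{close} if $\|\sigma(\m)-\sigma(\m')\|_\infty\leq1$. A code is \textit{good} if:
\begin{itemize}
\item[(A)] $\x_j(a)\not\leq\x_j(b)$ for all $j$ and all $a\neq b$ in $[M_j]$;
\item[(B)] close tuples differ in at most one user.
\end{itemize}
In this definition we allow $M_j=1$.
\end{defn}

\begin{lem}
\label{lem:good}
Over $W^+_{t,1}$, a code with all $M_j\geq2$ is a zero-error code correcting $t-1$ users if and only if it is good.
\end{lem}

\begin{proof}
If (A) fails, then $\sigma(\m)+\s=\sigma(\m')$ for some $\m\neq\m'$ and binary $\s$. The decoder must output $\m'$, which is an error when $\m$ was sent. If $\m,\m'$ are close, both can produce the coordinatewise maximum of $\sigma(\m)$ and $\sigma(\m')$. So (B) is necessary too.

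Conversely, take a good code and an output $\y$, and let $\mathcal L$ be the set of $\m$ with $\y-\sigma(\m)\in\{0,1\}^n$. Distinct members of $\mathcal L$ are close, so they differ in exactly one user. If $\m'$ and $\m''$ differed from $\m$ in different users, they would differ from each other in two. Thus all members of $\mathcal L$ agree on some $t-1$ users. The decoder outputs every entry on which they all agree. If $\y=\sigma(\m)$, a second member of $\mathcal L$ would violate (A), so the output is $\m$.
\end{proof}

\begin{example}
\label{ex:had}
Let $\bh_1,\ldots,\bh_t\in\{\pm1\}^n$ be pairwise orthogonal, each having entries of both signs. Give user $j$ the two words $(\one\pm\bh_j)/2$, so that (A) holds. If $\m,\m'$ differ in $s\geq2$ users, then $\|\sigma(\m)-\sigma(\m')\|_2^2=sn>n$, so (B) holds. For instance, the codebooks
\[
\{1000,0111\},\ \{0100,1011\},\ \{0010,1101\},\ \{0001,1110\}
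\]
correct three of four users at length $4$.
\end{example}

\begin{thm}
\label{thm:exist}
Let $u\in[t]$. A zero-error code correcting $u$ users over $W^+_{t,\ell}$ exists if and only if $\ell=1$ and $u\leq t-1$.
\end{thm}

\begin{proof}
For sufficiency, apply Example \ref{ex:had} to $t$ nonconstant columns of a Sylvester Hadamard matrix of order greater than $t$. The case $u=t$ is impossible, because two tuples that differ in one user are close and so share an output.

Now let $\ell\geq2$. Fix $\m$ and put $\y=\sigma(\m)+\one$. For any $j$, choose $\m'$ differing from $\m$ only in user $j$. Then
\[
\y-\sigma(\m')=\one+\x_j(m_j)-\x_j(m'_j)\in\{0,1,2\}^n,
\]
so the decoder discards user $j$ on receiving $\y$. Since $\y$ does not depend on $j$, it discards every user.
\end{proof}

For $2\leq\ell\leq t-u$, the channel satisfies the necessary conditions of \cite{KSSB24}, by Lemmas V.1 and V.2 there. Theorem \ref{thm:exist} shows that the inner code required by \cite[Lemma IV.5]{KSSB24} nevertheless does not exist. From now on, $\ell=1$.

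\section{Zero-Error Block Length Extension Scheme}
\label{sec:extend}

Our constructions first limit the number of users in doubt, one group of users at a time. A short suffix then reduces that number to one.

\begin{defn}
Let $K\geq1$ be real. A code is \textit{$(L,K)$-layered} if its users can be partitioned into $G_1,\ldots,G_L$ so that the following holds for each $i\in[L]$. If $\m,\m'$ agree on $G_1\cup\cdots\cup G_{i-1}$ and
\[
\|\sigma(\m)-\sigma(\m')\|_\infty\leq\min\{i,2\},
\]
then they differ in at most $K$ users of $G_i$.
\end{defn}

\begin{lem}
\label{lem:complete}
Let $M\geq2$. An $(L,K)$-layered code with all $M_j\leq M$ can be made good by appending at most $50LK\log(tM)$ coordinates.
\end{lem}

\begin{proof}
Put $N=\lceil45K\log(tM)\rceil$. We claim that there are maps $\bg_j:[M_j]\to\{0,1\}^N$ such that
\begin{equation}
\label{eq:sparse}
\Big\|\sum_{j\in J}\big(\bg_j(m_j)-\bg_j(m'_j)\big)\Big\|_\infty\geq2
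\end{equation}
whenever $2\leq|J|\leq K+1$ and $m_j\neq m'_j$ for all $j\in J$.

Choose all bits independently and uniformly. In one coordinate, condition on all but two of the summands. The remaining two add up to $2$ with probability $1/16$, and to $-2$ with probability $1/16$. At least one of these outcomes gives a total of absolute value at least $2$. Thus \eqref{eq:sparse} fails with probability at most
\[
(15/16)^N\leq2^{-N/11}<(tM)^{-4K}.
\]
There are at most $\sum_{2\leq s\leq K+1}(tM^2)^s\leq(tM)^{4K}$ requirements, so the claim follows from the union bound.

For each $i\in[L]$, append a block in which every user $j\in G_1\cup\cdots\cup G_i$ sends $\bg_j(m_j)$ and the other users send zeros. Append one last block, of length $2\lceil\log M\rceil$, in which user $j$ sends the binary expansion of $m_j-1$ followed by its complement. The last block ensures (A), and the total appended length is within the stated bound.

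Let $\m,\m'$ be close in the new code. We show by induction on $i$ that they differ in at most one user of $G_1\cup\cdots\cup G_i$; the case $i=0$ is empty. Obtain $\m''$ from $\m'$ by resetting its entries in $G_1\cup\cdots\cup G_{i-1}$ to those of $\m$. This changes at most one entry, and none if $i=1$. On the original coordinates we therefore have $\|\sigma(\m)-\sigma(\m'')\|_\infty\leq\min\{i,2\}$.

It follows that $\m,\m'$ differ in at most $K$ users of $G_i$, and hence in at most $K+1$ users of $G_1\cup\cdots\cup G_i$. By \eqref{eq:sparse}, applied to the $i$th appended block, they differ in at most one. The case $i=L$ is (B).
\end{proof}

The extension scheme of \cite{KSSB24} has vanishing error. Its outer codes are designed for an erased fraction $(t-u)/(t-u+1)\geq1/2$ of the blocks, so the rate it guarantees is at most half the inner rate. The next scheme also concatenates, but it uses outer codes of small relative distance and leaves the remaining ambiguity to Lemma \ref{lem:complete}. It keeps the error at zero and equalizes the rates.

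\begin{thm}
\label{thm:extend}
Suppose a good code has length $n$, sum rate $R$, and all $M_j\leq M$. Put $\mu=\log(tM)/n$, and let $\lambda$ be an integer with $3\leq\lambda\leq t$ and $\lambda\mu<R$. Then at every sufficiently large block length there is a good code whose users have the same number (at least two) of messages and whose sum rate is at least
\[
R-\lambda\mu-50R^2/\lambda.
\]
\end{thm}

\begin{proof}
Concatenate $tr$ copies of the code, using each cyclic shift of the users' roles $r$ times. Each user then has $2^{nrR}$ possible strings of $tr$ inner messages. A Hamming ball of radius $\lambda r$ contains at most
\[
\binom{tr}{\lambda r}M^{\lambda r}\leq(etM/\lambda)^{\lambda r}\leq2^{nr\lambda\mu}
\]
strings. Greedy selection gives each user $\lceil2^{nr(R-\lambda\mu)}\rceil$ strings at pairwise distance greater than $\lambda r$. Take these as its messages.

For close tuples, at most one user's inner message differs in each of the $tr$ blocks. Hence at most $t/\lambda$ users differ, and the code is $(1,t/\lambda)$-layered. Lemma \ref{lem:complete} gives a good code of length at most
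\[
trn(1+50R/\lambda)+50t\log t.
\]
Given a large target length, take the largest $r$ for which this bound fits, and pad with zeros. As the target length grows, the sum rate tends to $(R-\lambda\mu)/(1+50R/\lambda)$, which is strictly greater than $R-\lambda\mu-50R^2/\lambda$.
\end{proof}

\section{Sizes, Lengths, and Rates of Zero-Error Codes}
\label{sec:codes}

\subsection{Two users}

Let $t=2$ and $u=1$. We identify a code with its codebooks $C_1,C_2$, and write $\circ$ for the coordinatewise product. Condition (A) says that each codebook is an antichain. Condition (B) says that $\|(\ba-\ba')\pm(\bb-\bb')\|_\infty=2$ for both signs, whenever $\ba\neq\ba'$ lie in $C_1$ and $\bb\neq\bb'$ lie in $C_2$. Equivalently,
\begin{equation}
\label{eq:signs}
(\ba-\ba')\circ(\bb-\bb')\text{ has entries of both signs.}
\end{equation}

Put $\beta(n)=\binom n{\lfloor n/2\rfloor}$. The cube $\{0,1\}^n$ can be partitioned into $\beta(n)$ chains, so an antichain has at most $\beta(n)$ members. Products of chain partitions, used below, are a standard tool of Sperner theory \cite{E97}.

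\begin{thm}
\label{thm:sperner}
For $n\geq3$, the maximum of $|C_1|+|C_2|$ over zero-error codes of length $n$ correcting one user over $W^+_{2,1}$ is $2\beta(n-2)+2$.
\end{thm}

\begin{proof}
Let $C_1$ consist of the words formed by $01$ or $10$ followed by a word of length $n-2$ and weight $\lfloor n/2\rfloor-1$. Let $C_2=\{110\cdots0,\,001\cdots1\}$. Both are antichains. A nonzero difference $\ba-\ba'$ takes both signs on the first two coordinates or on the last $n-2$. On each of these parts, $\bb-\bb'$ is a nonzero constant. So \eqref{eq:signs} holds, and the stated value is attained.

For the upper bound, we first check that
\begin{equation}
\label{eq:beta}
\beta(p)\beta(q)\leq2\beta(n-2)\quad(p,q\geq1,\ p+q=n).
\end{equation}
We have $\beta(p)=2^pc_{\lceil p/2\rceil}$, where $c_i=4^{-i}\binom{2i}i$. The ratios $c_{i+1}/c_i=(2i+1)/(2i+2)$ are increasing and less than $1$. With $i=\lceil p/2\rceil$ and $j=\lceil q/2\rceil$, this gives
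\[
c_ic_j\leq c_1c_{i+j-1}\leq\tfrac12c_{\lceil(n-2)/2\rceil},
\]
which is \eqref{eq:beta}.

Fix $\bb\neq\bb'$ in $C_2$, at Hamming distance $d$. Let $P$ and $Q$ be the sets on which $\bb-\bb'$ equals $1$ and $-1$. Both are nonempty by (A). Restrict the words of $C_1$ to $P\cup Q$ and complement them on $Q$. By \eqref{eq:signs}, the results are distinct and form an antichain, so
\begin{equation}
\label{eq:dist}
|C_1|\leq\beta(d).
\end{equation}
If $d<n$, then $|C_1|\leq\beta(n-1)\leq2\beta(n-2)$, by \eqref{eq:beta} with $p=1$.

If $d=n$, partition $\{0,1\}^P$ and $\{0,1\}^Q$ into $\beta(|P|)$ and $\beta(|Q|)$ chains. Suppose distinct $\ba,\ba'\in C_1$ lie in the same product of two chains. Then $\ba-\ba'$ does not change sign within $P$ or within $Q$. So either $\ba-\ba'$ or $(\ba-\ba')\circ(\bb-\bb')$ does not change sign at all, contradicting (A) or \eqref{eq:signs}. Again $|C_1|\leq2\beta(n-2)$ by \eqref{eq:beta}.

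By symmetry, this proves the bound when either codebook has two words. Otherwise, each codebook has two words at distance at most $\lfloor2n/3\rfloor$, because the pairwise distances among three binary words sum to at most $2n$. By \eqref{eq:dist} and symmetry, both sizes are at most $\beta(\lfloor2n/3\rfloor)$. For $n=3$ this is impossible, since $\beta(2)=2$. For $n\geq4$ it gives $|C_1|+|C_2|\leq2\beta(n-2)$.
\end{proof}

Since $2\beta(n-2)/\beta(n)\to1/2$, the bound $\beta(n)+2$ of \cite[Theorem V.9]{KSSB24} is asymptotically twice the true value. In the extremal code above, user 1 has rate tending to $1$. This drops as soon as user 2 has positive rate.

Call $(R_1,R_2)$ \textit{zero-error achievable} if there are zero-error codes of arbitrarily large length $n$ with $\log M_j\geq nR_j$ for $j=1,2$. The restriction and concatenation arguments in the next proof are familiar from separating systems and intersecting codes \cite{KS88,CZ94}.

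\begin{thm}
\label{thm:half}
Over $W^+_{2,1}$ with $u=1$, the supremum of $R_1$ over zero-error achievable pairs with $R_2>0$ is $1/2$.
\end{thm}

\begin{proof}
By averaging over pairs, $C_2$ has two words at distance at most $nM_2/(2(M_2-1))$. If $R_2>0$, then $M_2\to\infty$, and \eqref{eq:dist} gives $R_1\leq1/2$.

For achievability, fix an integer $q\geq3$ and $0<\varepsilon<1/2$. Let $C_2$ consist of the $q$ rows of a matrix in which each vector of $\{0,1\}^q$ appears as a column $B$ times. The $n=B2^q$ coordinates form $2^q$ groups of equal columns. Any two rows are incomparable and differ on exactly $n/2$ coordinates.

Fewer than $q^22^{n/2}$ binary words vanish on one of these difference sets. A random parity-check matrix with $n/2+\lceil2\log q\rceil$ rows therefore gives, with positive probability, a linear code with no nonzero word of this kind. Let $C_1$ be a largest subset of that code on which the weight in each group is constant. Then
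\[
M_1=|C_1|\geq2^{n/2-\lceil2\log q\rceil}(B+1)^{-2^q}.
\]
Choose $B$ so that $\log M_1\geq(\frac12-\varepsilon)n$ and $1/n\leq\varepsilon$. Given $\bb\neq\bb'$ in $C_2$, distinct words of $C_1$ differ in some group on which $\bb-\bb'$ is a nonzero constant. They have equal weight in that group, so \eqref{eq:signs} holds. Thus $(C_1,C_2)$ is good.

Now concatenate $r$ blocks. By the Gilbert--Varshamov bound, user 2 has $q$-ary outer codes of distance at least $(1-2/q)r$ and rate bounded away from zero. Greedy selection gives user 1 an outer code of distance greater than $2r/q$ and size at least $M_1^r/(2^rM_1^{2r/q})$.

The two distances sum to more than $r$. Tuples that differ in both users therefore do so in a common block, which gives (B). Concatenation also preserves (A). We obtain $R_2>0$ and $R_1\geq(1-2/q)(\frac12-\varepsilon)-\varepsilon$. Let $q\to\infty$ and $\varepsilon\to0$.
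\end{proof}

\subsection{Many users: shortest codes}

Index $2^k$ coordinates by the subsets $X\subseteq[k]$. For a real vector $\w$ and $T\subseteq[k]$, define
\[
\widehat\w(T)=2^{-k}\textstyle\sum_X(-1)^{|X\cap T|}\w(X).
\]
Parseval's identity gives $\sum_T\widehat\w(T)^2\leq\|\w\|_\infty^2$.

For each nonempty $T$, fix an ordering of the $2^{|T|-1}$ subsets of $T$ of even size. For an integer $0\leq a\leq2^{|T|-1}$, let $\bv_{T,a}(X)$ be $1$ if $X\cap T$ is among the first $a$ of these subsets, and $0$ otherwise. Then
\begin{equation}
\label{eq:tri}
\widehat\bv_{T,a}(T)=a2^{-|T|},\qquad
\widehat\bv_{T,a}(T')=0\ \text{ if }T'\not\subseteq T.
\end{equation}
The first identity is a direct count. For the second, pair the sets $X$ by toggling a fixed element of $T'\setminus T$.

\begin{thm}
\label{thm:short}
As $t\to\infty$, uniformly in $1\leq u\leq t-1$, the minimum length of a zero-error code correcting $u$ users over $W^+_{t,1}$ is
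\[
\Big(2+O\big(1/\sqrt{\log t}\big)\Big)\frac t{\log t}.
\]
\end{thm}

\begin{proof}
The lower bound is \eqref{eq:converse} with $M_j\geq2$. For the upper bound, it suffices by Lemma \ref{lem:good} to construct a good code with all $M_j=2$. Put
\[
k=\lfloor\log t-2\log\log t\rfloor,\qquad h=\lfloor k/2-2\log k\rfloor,
\]
and $\tau=\sum_{T\subseteq[k]}\min\{|T|,h\}$. We have $h-\min\{|T|,h\}\leq\big||T|-k/2\big|$, and the average of the right side over $T$ is at most $\sqrt k/2$. Hence
\begin{equation}
\label{eq:tau}
\tau/2^k\geq h-\sqrt k/2=\tfrac12\log t-O(\sqrt{\log t}).
\end{equation}

Take $B=\lceil t/\tau\rceil$ blocks of length $2^k$. Give the users distinct labels $(c,T,i)$ with $c\in[B]$ and $1\leq i\leq\min\{|T|,h\}$. In block $c$, user $(c,T,i)$ sends either zero or $\bv_{T,2^{|T|-i}}$. It sends zero in the other blocks. Form $k$ layers according to $|T|$, in decreasing order.

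Suppose $\m,\m'$ agree on the users with $|T|>d$, and that $\|\sigma(\m)-\sigma(\m')\|_\infty\leq2$. Let $\w_c$ be block $c$ of this difference. For $|T|=d$, \eqref{eq:tri} gives
\[
\widehat\w_c(T)=\textstyle\sum_iz_i2^{-i},
\]
where $z_i=\pm1$ if $\m,\m'$ differ in user $(c,T,i)$, and $z_i=0$ otherwise. If some $z_i\neq0$, the sum is an odd multiple of $2^{-i}$ for the largest such $i$. Its absolute value is then at least $2^{-h}$. By Parseval's identity, this happens for at most $4^{h+1}$ sets $T$ in each block. So the code is $(k,K)$-layered with
\[
K=Bh4^{h+1}\leq2B2^k/k^3.
\]

Lemma \ref{lem:complete} makes the code good with at most $50kK\log(2t)=O(B2^k/k)$ further coordinates. The total length is at most $(t2^k/\tau+2^k)(1+O(1/k))$. The result follows from \eqref{eq:tau} and $2^k\leq t/\log^2t$.
\end{proof}

\subsection{Many users: sum rate}

The code just constructed has sum rate $\frac12\log t-O(\sqrt{\log t})$. The loss arises because it places at most $k/2$ bits on each coefficient $\widehat\w(T)$, although \eqref{eq:tri} has room for $|T|-1$. We now use all of this room, and charge the user of $T$ a redundancy of $\rho_T$ bits. The next lemma shows that an average of $2\log k+O(1)$ bits is enough.

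Let $k\geq10$, $n=2^k$ and $K=n/k^3$. For $d\in[k]$, \textit{level $d$} is the family of $d$-element subsets of $[k]$. For a nonempty subfamily $U$ of level $d$, let $F(U)$ be the set of $\w\in\{0,\pm1,\pm2\}^n$ such that
\[
\widehat\w(T)=0\quad\text{for all }T\notin U\text{ with }|T|\geq d.
\]
For $V\subseteq U$, let
\[
P(U,V)=\{(\widehat\w(T))_{T\in V}:\w\in F(U)\}.
\]
In particular, $|P(U,\emptyset)|=1$. Call $U$ \textit{large} if it lies in one level and $|U|>K$. We write $\rho(V)=\sum_{T\in V}\rho_T$.

\begin{lem}
\label{lem:weights}
There are integers $\rho_T\geq0$, for nonempty $T\subseteq[k]$, such that $\sum_T\rho_T\leq n(2\log k+O(1))$ and every large $U$ has a subset $V$ with
\begin{equation}
\label{eq:cover}
\rho(V)>\log|P(U,V)|.
\end{equation}
\end{lem}

\begin{proof}
Start with all $\rho_T=0$. While some large $U$ has no subset satisfying \eqref{eq:cover}, choose such a $U$ and add $1$ to $\rho_T$ for every $T\in U$.

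For $\w\in F(U)$, the number $n\widehat\w(T)$ is an integer in $[-2n,2n]$. So $\log|P(U,\{T\})|<k+3$, and no $\rho_T$ ever exceeds $k+3$. The process therefore stops after
\[
p\leq n(k+3)/K=k^3(k+3)
\]
steps. It remains to bound the final total.

Let $U_1,\ldots,U_p$ be the chosen families, in order, and put $V_i=U_i\setminus\bigcup_{j>i}U_j$. The sets $V_i$ partition the support of $\rho$. Just before step $i$, the set $V_i$ failed \eqref{eq:cover} for $U_i$, and its members were raised for the last time at that step. Thus the final values satisfy
\begin{equation}
\label{eq:total}
\textstyle\sum_T\rho_T\leq n+\sum_{i=1}^p\log|P(U_i,V_i)|.
\end{equation}

Choose $F_i\subseteq F(U_i)$ containing exactly one representative of each element of $P(U_i,V_i)$. We claim that $(\w_1,\ldots,\w_p)\mapsto\sum_i\w_i$ is injective on $F_1\times\cdots\times F_p$.

Suppose that $\sum_i\w_i=\sum_i\w'_i$ and that $I=\{i:\w_i\neq\w'_i\}$ is nonempty. Among the indices in $I$ whose families lie in the highest level, let $i$ be the smallest. Take $T\in V_i$ and $j\in I\setminus\{i\}$. Either $U_j$ lies in a lower level than $U_i$, or it lies in the same level and $j>i$. In both cases $T\notin U_j$, and $|T|$ is at least the level of $U_j$. Hence $\widehat\w_j(T)=\widehat\w'_j(T)=0$. Equality of the sums now gives $\widehat\w_i(T)=\widehat\w'_i(T)$ for all $T\in V_i$. By the choice of $F_i$, we get $\w_i=\w'_i$, a contradiction.

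Finally, draw the $\w_i\in F_i$ independently and uniformly. Each coordinate of their sum is an integer of variance at most $4p$. By injectivity,
\[
\sum_i\log|F_i|=H\Big(\sum_i\w_i\Big)\leq n\,\eta(4p)\leq n(2\log k+O(1)).
\]
Together with \eqref{eq:total}, this proves the lemma.
\end{proof}

\begin{thm}
\label{thm:rate}
For all sufficiently large $t$, and every block length sufficiently large in terms of $t$, there is a zero-error code correcting $t-1$ users over $W^+_{t,1}$ with $M_1=\cdots=M_t$ and sum rate at least
\[
\tfrac12\log t-2\log\log t-O(1).
\]
For every $u$, each zero-error code correcting $u$ users has sum rate at most $\frac12\log t+O(1)$.
\end{thm}

\begin{proof}
The upper bound is \eqref{eq:converse}. For the construction, let $k=\lfloor\log t\rfloor$, and take $n$, $K$ and $\rho$ as in Lemma \ref{lem:weights}. Label $n-1$ users by the nonempty subsets of $[k]$. For now, the other users have one message and send zeros.

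\textit{Step 1: hashing.} Let $r$ be a positive integer, and choose independent uniform vectors $\alpha_T\in[0,1)^r$. Call $\z$ \textit{$T$-null} if it is a nonzero vector in $\mathbb Z^r$ and $\langle\alpha_T,\z\rangle$ is within $2^{-\rho_Tr}$ of an integer. For a fixed nonzero integer vector, this inner product is uniform modulo $1$. So any fixed vector is $T$-null with probability at most $2^{1-\rho_Tr}$.

For each large $U$, fix $V\subseteq U$ satisfying \eqref{eq:cover}. Call a sequence $(\pi_1,\ldots,\pi_r)\in P(U,V)^r$ \textit{bad} if
\[
2^{|T|}\big(\pi_1(T),\ldots,\pi_r(T)\big)
\]
is $T$-null for every $T\in V$. By independence and the union bound, $U$ has a bad sequence with probability at most
\[
2^{|V|}\big(|P(U,V)|\,2^{-\rho(V)}\big)^r.
\]
This tends to zero as $r\to\infty$, and the number of families $U$ does not depend on $r$. Fix $r$ and vectors $\alpha_T$ for which there is no bad sequence.

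\textit{Step 2: the codebooks.} Divide $[0,1)$ into $2^{\rho_Tr}$ equal intervals. Classify the vectors $\ba\in\{0,\ldots,2^{|T|-1}\}^r$ by the interval containing $\langle\alpha_T,\ba\rangle$ modulo $1$. A largest class is the message set of user $T$. Its size $M_T$ satisfies
\begin{equation}
\label{eq:size}
(|T|-1-\rho_T)r\leq\log M_T\leq kr,
\end{equation}
and the difference of two distinct messages is $T$-null. Encode $\ba$ by the $r$ blocks $\bv_{T,a_1},\ldots,\bv_{T,a_r}$.

\textit{Step 3: the layers.} Use the levels as layers, in decreasing order, and put the unlabeled users in any layer. Suppose $\m,\m'$ agree above level $d$, and that $\|\sigma(\m)-\sigma(\m')\|_\infty\leq2$. Let $\w_c$ be block $c$ of this difference, and let $U$ be the set of users of level $d$ in which the tuples differ. By \eqref{eq:tri},
\[
2^{|T|}\big(\widehat\w_1(T),\ldots,\widehat\w_r(T)\big)=m_T-m'_T\qquad(|T|\geq d).
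\]
The right side is zero for $T\notin U$ and is $T$-null for $T\in U$. If $U$ were large, every $\w_c$ would lie in $F(U)$, and their coefficients on $V$ would form a bad sequence. So $|U|\leq K$, and the code is $(k,K)$-layered.

\textit{Step 4: completion and extension.} Put $M=2^{kr}$, so that $\log(tM)\leq3kr$. Lemma \ref{lem:complete} gives a good code of length between $nr$ and $nr(1+150/k)$. By \eqref{eq:size} and Lemma \ref{lem:weights},
\[
\textstyle\sum_T\log M_T\geq nr\big(k/2-2\log k-O(1)\big).
\]
The sum rate $R$ of this good code therefore satisfies
\[
k/2-2\log k-O(1)\leq R\leq k.
\]
Apply Theorem \ref{thm:extend} with $\lambda=k^2$. Here $\mu\leq3k/2^k$, so the hypotheses hold for large $t$, and the loss $\lambda\mu+50R^2/\lambda$ is $O(1)$. The resulting good codes give all $t$ users the same number of messages. By Lemma \ref{lem:good}, they correct $t-1$ users with zero error.
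\end{proof}

\section{Conclusion}
\label{sec:concl}

We showed that zero-error partial correction over $W^+_{t,\ell}$ is impossible for $\ell\geq2$. For $\ell=1$ and large $t$, all but one user can be corrected at the same first-order length and sum rate as on the adder channel without an adversary. For two users, we found the exact maximum total codebook size and the best rate of one user when the other has positive rate.

Three questions remain open. Our bounds on the sum rate differ by $2\log\log t+O(1)$, and we do not know whether the adversary costs only a bounded number of bits. The many-user constructions involve random choices, and we have not given efficient decoders for them. Finally, Theorem \ref{thm:half} does not determine the rest of the two-user zero-error rate region.

\end{document}
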